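# On the Limits of Reward-Free RL with Kernel and Neural Function Approximations: Rewards That Depend on the Next State

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards in reinforcement learning (RL) often depend on the whole transition $(s,a,s')$, while theory usually lets them depend on $(s,a)$ only. We show that this difference changes the sample complexity of the reward-free model of Qiu, Ye, Wang and Yang (2021), and we determine that complexity for transition rewards. For every Hölder continuous kernel admitted by the model on an infinite compact state space, the minimax suboptimality after $K$ episodes is $\sqrt{\Gamma_K/K}$, up to logarithms and powers of the horizon. Here $\Gamma_K$ is the maximal information gain. The lower bound needs only two actions and two steps. At a fixed horizon and number of actions, the sample complexity is $\Theta(\varepsilon^{-2-d/\nu})$ for Matérn kernels and $\widetilde\Theta(\varepsilon^{-(d+1)})$ for the overparameterized ReLU class. In both cases $O(\varepsilon^{-4})$ episodes suffice for state-action rewards. The minimax results extend to zero-sum Markov games.

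## 1 Introduction

A reward-free agent explores an unknown environment, then receives a reward function, and must plan without further interaction. Qiu et al. (2021) analyzed this problem when the transition operator maps bounded functions into a ball of a reproducing kernel Hilbert space (RKHS). For an arbitrary reward $r_h(s,a)$ and horizon $H$, they obtain suboptimality
$$\widetilde O\Big(\sqrt{H^6\,\Gamma_K(\Gamma_K+\log\mathcal N_\infty)/K}\Big),$$
where $\mathcal N_\infty$ is a covering number of optimistic Q-functions.

The information gain $\Gamma_K$ is nearly linear in $K$ for rough kernels in high dimension, so it matters whether this factor is necessary. The bandit lower bounds usually cited for it place all the difficulty in a large action set. With few actions, a fixed horizon and state-action rewards, it is not necessary: the rate $K^{-1/4}$ holds for every kernel (Proposition 3.6).

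A designer, however, may wish to reward displacement, agreement with a forecast, or any other function $r_h(s,a,s')$. Neither usual reduction to state-action rewards applies. Averaging over $s'$ requires the unknown dynamics, and storing $(s,a)$ in the next state breaks the RKHS assumption. This leads to the question:

> *How far can the information-gain guarantee be improved if it must hold for rewards that depend on the next state?*

**Contributions.** We answer this question kernel by kernel.

- We prove a lower bound $\widetilde\Omega(H\sqrt{\Gamma_K/K})$ that holds already with two actions. For kernels on states it gains a factor $\sqrt{\log|\mathcal A|}$ and holds even if the reward is known in advance.
- We prove the upper bound $O(\sqrt{H^5\Gamma_K\log|\mathcal A|/K})$ for every kernel. Thus, for finite action sets, $\Gamma_K+\log\mathcal N_\infty$ can be replaced by $\log|\mathcal A|$, and the remaining $\Gamma_K$ must stay.
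- Under the neural assumption of Qiu et al. with ReLU activation, the worst-case sample complexity is $\widetilde\Theta(\varepsilon^{-(d+1)})$. Constant accuracy can require $2^{\Omega(d)}$ episodes with two actions and a coefficient bound polynomial in $d$.

These results also hold for zero-sum Markov games. The powers of $H$ in our bounds do not match.

**Related Work.** Reward-free RL was formulated by Jin et al. (2020), and the linear case was studied by Wang et al. (2020) and Wagenmaker et al. (2022). Vakili et al. (2024) and Kayal et al. (2025) give $\widetilde O(\varepsilon^{-2-d/\nu})$ bounds for Matérn kernels and state-action rewards. Their benchmark is the bandit lower bound of Scarlett et al. (2017).

The closest lower bound is that of Ma and Scarlett (2026), who prove $\widetilde\Omega(\sqrt{K\Gamma_K})$ bandit regret for every nonconstant continuous kernel. As they do, we start from a regularized optimal design and remove a logarithm when $\Gamma_K$ grows polynomially. Their information gain is that of the action set, which is $O(\log K)$ for two actions. Ours includes the states.

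In the opposite direction, Hu and Simchi-Levi (2026) show that the minimax regret of Sobolev MDPs is polynomially *below* the information-gain rate. Like Kayal et al., they bound the RKHS norm of each transition density $z\mapsto\mathbb P_h(s'|z)$. Our examples exploit the gap between that assumption and the weaker one of Qiu et al. It is the classical gap between the variation and semivariation of a vector measure (Diestel and Uhl, 1977).

Our neural construction combines Barron's (1993) representation of sinusoids by thresholds with a theorem of Talagrand (1998). Our algorithm keeps one transition per episode, as in Kayal et al. It also uses exponential weights for the square loss (Cesa-Bianchi and Lugosi, 2006), reach-weighted losses (Zinkevich et al., 2007), and comparison with the uniform policy (Kearns et al., 1999).

## 2 Preliminaries

Throughout, $c,C>0$ are absolute constants that may change between lines, and all functions are measurable.

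### 2.1 Markov Decision Process

An MDP has state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a fixed initial state $s_1$, and unknown transitions $\mathbb P_1,\dots,\mathbb P_H$. Put $\mathcal Z=\mathcal S\times\mathcal A$, $z_h=(s_h,a_h)$ and $\ell=\log_2|\mathcal A|$. A history is $\tau_h=(z_1,\dots,z_{h-1},s_h)$, and $\tau=\tau_{H+1}$ is a trajectory. Policies may be randomized and history-dependent.

A *transition reward* consists of functions $r_h:\mathcal Z\times\mathcal S\to[0,1]$. The value of $\pi$ is $V^\pi=\mathbb E_\pi\sum_hr_h(z_h,s_{h+1})$.

The reward is fixed but hidden during $K$ exploration episodes. The learner then receives the whole function $r$ and returns $\hat\pi$. We define
$$\mathrm{Gap}=\sup_\pi V^\pi-V^{\hat\pi},\qquad \mathfrak E_K=\inf_{\text{learner}}\ \sup_{\mathbb P,\,r}\ \mathbf E[\mathrm{Gap}],$$
where $\mathbb P$ ranges over the model under discussion. We write $\mathbf E$ for expectation over the learner's data and randomness, and $\mathbb E_\pi$ for expectation over a fresh trajectory.

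### 2.2 Zero-Sum Markov Game

In a game, a minimizing player simultaneously chooses $b$ from a finite set $\mathcal B$. Now $z=(s,a,b)$ and $\ell=\log_2(|\mathcal A||\mathcal B|)$. The learner controls both players while exploring and returns a pair $(\hat\pi,\hat\pi')$, with
$$\mathrm{Gap}=\sup_\pi V^{\pi,\hat\pi'}-\inf_{\pi'}V^{\hat\pi,\pi'}.$$
An MDP is the case $|\mathcal B|=1$.

### 2.3 Reproducing Kernel Hilbert Space

Let $\mathcal H$ be an RKHS on $\mathcal Z$ with feature map $\phi$ and $\|\phi(z)\|\le1$. Fix $\lambda>0$. For a finite list $I$ of points $z_i$, with repetitions allowed and Gram matrix $\mathcal K_I$, define
$$\Lambda_I=\lambda\,\mathrm{Id}+\sum_i\phi(z_i)\phi(z_i)^\top,\qquad F(I)=\log\det(\mathrm{Id}+\mathcal K_I/\lambda),$$
$$\sigma_I^2(z)=\phi(z)^\top\Lambda_I^{-1}\phi(z),\qquad w_i^I(z)=\phi(z)^\top\Lambda_I^{-1}\phi(z_i).$$
Adding points decreases $\sigma_I$, and $F(I+z)-F(I)=\log(1+\sigma_I^2(z))$. The standard ridge regression identities give
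$$\sum_iw_i^I(z)^2\le\sigma_I^2(z),\qquad \Big|f(z)-\sum_iw_i^I(z)f(z_i)\Big|\le\sqrt\lambda\,\|f\|_{\mathcal H}\,\sigma_I(z).\tag{1}$$
The maximal information gain is $\Gamma(K,\lambda)=\frac12\sup_{|I|\le K}F(I)$.

### 2.4 Overparameterized Neural Network

Let $\mathcal Z$ be embedded in the unit sphere $\mathbb S^{d-1}$. The tangent features of an infinitely wide two-layer ReLU network represent the functions
$$f_\alpha(z)=\mathbb E_\omega\big[\mathbf 1\{\omega^\top z>0\}\,z^\top\alpha(\omega)\big],\qquad\omega\sim N(0,I_d).$$
The scale of $\omega$ is immaterial. We call $\sup_\omega\|\alpha(\omega)\|_2$ the *coefficient bound*. It dominates the norm of $f_\alpha$ in the RKHS of the neural tangent kernel.

## 3 Single-Agent MDP Setting

### 3.1 Kernel Function Approximation

For each step $h$, the learner stores transitions $(z_i,s_i')$ in a working list $I_h$ and an archive $J_h$. It may inspect the points $z_i$ at any time. A next state in $I_h$ is used for one backup and then deleted. Next states in $J_h$ are not read until planning. Below, $\Pi$ denotes clipping.

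**Algorithm 1 (Exploration phase).** The inputs are integers $T,n$ and $\lambda>0$. Start with empty lists and the uniform policy $\pi^1$. For $t=1,\dots,T$:

1. For each $h$, play $2n$ episodes with $\pi^t$ and keep only their step-$h$ transitions. Add $n$ of them to $I_h$ and the other $n$ to $J_h$.
2. Define stopping and survival probabilities
$$u_h^t(z)=\min\{1,\,28T(\sigma^2_{I_h}(z)+\sigma^2_{J_h}(z))\},\qquad p_h^t(\tau_h)=\prod_{j<h}(1-u_j^t(z_j)).$$
3. Set $W^t_{H+1}=0$. For $h=H,\dots,1$, mark each element of $I_h$ independently with probability $1/T$. With $z=(s_h,a)$, set
$$X_h^t(\tau_h,a)=T\sum_{i\text{ marked}}w_i^{I_h}(z)\,W_{h+1}^t(\tau_h,a,s_i'),\qquad Y_h^t=\Pi_{[-1,1]}X_h^t,$$
$$G_h^t=u_h^t+(1-u_h^t)Y_h^t,\qquad W_h^t(\tau_h)=\sum_a\pi_h^t(a|\tau_h)\,G_h^t(\tau_h,a).$$
Then delete the marked elements.
4. Update $\pi_h^{t+1}(a|\tau_h)\propto\pi_h^t(a|\tau_h)\exp\{-p_h^t(\tau_h)(1-G_h^t(\tau_h,a))^2/8\}$.

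This phase uses $2HTn$ episodes and returns the archives.

**Algorithm 2 (Planning phase).** Set $\hat V_{H+1}(\tau)=\frac1H\sum_hr_h(z_h,s_{h+1})$. For $h=H,\dots,1$, set
$$\hat Q_h(\tau_h,a)=\Pi_{[0,1]}\sum_{i\in J_h}w_i^{J_h}(s_h,a)\,\hat V_{h+1}(\tau_h,a,s_i'),\qquad \hat V_h(\tau_h)=\max_a\hat Q_h(\tau_h,a).$$
Return the greedy policy.

### 3.2 Neural Function Approximation

For the neural class we partition the sphere into small cells and run the same algorithms with the kernel $\mathbf 1\{z,z'\text{ share a cell}\}$. No network is trained. Theorem 3.5 shows that no method has a better worst-case exponent in $\varepsilon$.

### 3.3 Theoretical Results for Single-Agent MDP

**Kernel Function Approximation.** We use the assumption of Qiu et al., with $R$ equal to their $R_Q$.

**Assumption 3.1.** For every $h$ and every $V:\mathcal S\to[0,1]$, we have $\mathbb P_hV\in\mathcal H$ and $\|\mathbb P_hV\|_{\mathcal H}\le R$.

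Taking $V=1$ shows that the model is empty unless $\|1\|_{\mathcal H}\le R$. Define
$$\Gamma_K=\Gamma(K,\ell/R^2),\qquad L_K=\log(2K\mathcal N),$$
where $\mathcal N$ is the smallest size of a $(R\sqrt K)^{-1}$-net contained in $\phi(\mathcal Z)$. For a Hölder continuous kernel on a compact subset of $\mathbb R^d$, we have $L_K=O(\log K)$.

**Theorem 3.2.** Suppose that $\mathcal S$ is infinite, $\phi(\mathcal Z)$ is compact, $\|1\|_{\mathcal H}\le R/2$, $H\ge2$ and $\Gamma_K\le K/4$. Let $m=\lfloor\log_2|\mathcal A|\rfloor$ if $\phi$ depends only on the state, and $m=1$ otherwise. Under Assumption 3.1,
$$\mathfrak E_K\ge cH\min\left\{\sqrt{\frac{m\,\Gamma_K}{K\log(eKR^2)}},\ \frac1{\sqrt{L_K}}\right\}.$$
If $\phi$ depends only on the state, this holds for one reward known before exploration. If $\Gamma_K\asymp K^\gamma$ for some $\gamma>0$, the factor $\log(eKR^2)$ can be replaced by a constant independent of $K$.

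**Theorem 3.3.** Under Assumption 3.1, for every kernel and every $K$,
$$\mathfrak E_K\le C\sqrt{H^5\ell\,\Gamma_K/K}.$$

For Hölder kernels on states, the two bounds agree in the kernel, $K$, $R$ and $\ell$, up to logarithms of $K$ and $R$.

For example, the Matérn-$\nu$ kernel on $\mathcal S=[0,1]^d$ has $\Gamma_K\asymp K^{d/(2\nu+d)}$ (see Ma and Scarlett, 2026, Table 1). With $H$, $|\mathcal A|$ and $R\ge2\|1\|_{\mathcal H}$ fixed, the sample complexity is therefore $\Theta(\varepsilon^{-2-d/\nu})$, with no logarithmic gap.

**Neural Function Approximation.** The next assumption is the ReLU case of the neural assumption of Qiu et al., with $\rho=R_Q/\sqrt d$.

**Assumption 3.4.** For every $h$ and every $V:\mathcal S\to[0,1]$, the function $\mathbb P_hV$ agrees on $\mathcal Z$ with some $f_\alpha$ whose coefficient bound is at most $\rho$.

**Theorem 3.5.** Under Assumption 3.4, the following hold.

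(a) Let $d\ge3$, $\rho\ge6\sqrt d$, and let $q\ge2$ be an integer. There is a finite $\mathcal Z\subset\mathbb S^{d-1}$ with two actions such that, for all $H\ge2$ and all $K$,
$$\mathfrak E_K\ge cH\min\left\{1,\ \frac{\rho}{d^{7/2}q\log q},\ \sqrt{\frac{q^{d-1}}K}\right\}.$$
This holds for one reward known before exploration.

(b) For every $\mathcal Z\subseteq\mathbb S^{d-1}$ and $\varepsilon\le1$, we have $\mathfrak E_K\le\varepsilon$ for some
$$K=\widetilde O\big(H^5\ell\,\varepsilon^{-2}(C\rho H^2/\varepsilon)^{d-1}\big).$$

With the other parameters fixed, taking $q\asymp1/(\varepsilon\log(1/\varepsilon))$ shows that the exponent $d+1$ is optimal in the worst case over $\mathcal Z$. Taking $q=2$ and $\rho=d^{7/2}$ shows that constant accuracy requires $\Omega(2^d)$ episodes.

The hardness needs both transition rewards and the operator form of the assumption. We record this using a standard regression argument (compare Long et al., 2022).

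**Proposition 3.6.** Fix $H$, $|\mathcal A|$ and $R$. An expected gap of $O(K^{-1/4})$, uniformly over kernels, is achievable in either of these cases:

(i) Assumption 3.1 holds and $r_h$ does not depend on $s'$. This includes Assumption 3.4 with $R=\rho$.

(ii) Each $\mathbb P_h$ has a density with respect to a probability measure on $\mathcal S$, and $\|\mathbb P_h(s'|\cdot)\|_{\mathcal H}\le R$ for all $s'$.

Assumption 3.1 covers natural dynamics that (ii) excludes. One example is a random walk on the circle with steps uniform on a short interval, when $\mathcal H$ is the first-order Sobolev space.

## 4 Zero-Sum Markov Game Setting

In a game, Algorithm 1 runs over joint actions. In Algorithm 2, $\hat V_h(\tau_h)$ becomes the value of the matrix game $\hat Q_h(\tau_h,\cdot,\cdot)$, and the returned policies play a saddle point of that matrix.

**Theorem 4.1.** Theorems 3.2, 3.3 and 3.5 hold for zero-sum Markov games with the definitions of Section 2.2. In Theorem 3.2 we may label the players so that $|\mathcal A|\ge|\mathcal B|$, which gives $m\ge\ell/4$ for kernels on states.

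## 5 Theoretical Analysis

### 5.1 Proof Sketches of the Lower Bounds

Suppose that $f_1,\dots,f_N\in\mathcal H$ are orthogonal with norm $O(R)$, and that $f_i$ is a bump of height $\varepsilon$ at $z_i$. We would like to hide an independent sign $\theta_i$ in each bump. The function $\sum_i\theta_if_i$ has norm of order $R\sqrt N$, so it cannot equal $\mathbb PV$ for any $V:\mathcal S\to[0,1]$.

Instead, let the next state be $x\in\{\pm1\}^N$, with
$$\mathbb P_\theta(x|z)=2^{-N}\Big(1+\sum_i\theta_ix_if_i(z)\Big).$$
By Bessel's inequality, a fixed $V$ correlates with few coordinates $x_i$, so $\|\mathbb P_\theta V\|_{\mathcal H}=O(R)$ for every $N$. A transition reward, however, can test $x_i$ at $z_i$ for every $i$. Planning then requires learning most of the signs, which takes order $N/\varepsilon^2$ episodes.

Appendix A extracts about $\Gamma_K$ suitable functions from any kernel and keeps the probabilities nonnegative. For the neural class, Appendix B finds many points on which bounded coefficients interpolate an entire Euclidean ball.

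### 5.2 Proof Sketch of the Upper Bounds

Algorithm 1 seeks to stop at poorly covered pairs. Each backup uses unread next states, so it needs no covering argument, and random deletion costs only a constant factor in the log-determinant potential. We compare with an arbitrary policy through $(1-W)^2$ and with the played policy through $(1+W)^2$. Clipping reduces both quantities, and their sum is at least $2$. This yields coverage of all policies. Appendix C gives the details.

## 6 Conclusion

For rewards that depend on the next state, the information gain determines the reward-free sample complexity even with two actions. Our bounds leave the horizon factor in the episode count between $H^2$ and $H^5$, and we do not claim computational efficiency. The neural lower bound uses a finite subset of the sphere that depends on $q$. We do not know the rate when Assumption 3.4 is imposed on the whole sphere.

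## A Proofs for the Lower Bound with Kernel Function Approximation

### A.1 Lemmas

**Lemma A.1 (Assouad).** Let $\theta$ be uniform on $\{\pm1\}^M$, and let $\theta^e$ be $\theta$ with coordinate $e$ flipped. A learner draws $K$ samples from $\mathbb P_\theta(\cdot|z)$ at adaptively chosen points. Suppose that
$$\sum_e\mathrm{KL}\big(\mathbb P_\theta(\cdot|z)\,\|\,\mathbb P_{\theta^e}(\cdot|z)\big)\le M/(8K)\quad\text{for all }\theta,z.$$
Then any randomized estimators satisfy $\frac1M\sum_e\Pr(\hat\theta_e\ne\theta_e)\ge3/8$.

*Proof.* By the chain rule, the divergence between the data laws under $\theta$ and $\theta^e$ averages at most $1/8$. By the Pinsker and Jensen inequalities, their total variation distance averages at most $1/4$. A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. ∎

**Lemma A.2.** Assume the hypotheses of Theorem 3.2 and let $\lambda=\ell/R^2$. There is $D\le K/2$ with
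$$D\ge\Gamma_K/\log(eKR^2),\qquad D\ge(\Gamma_{tK}-\Gamma_K)/t\quad(t=1,2,\dots).$$
Moreover, for $N=\lceil D/2\rceil$ there are points $z_1,\dots,z_N$ with distinct features and functions $g_1,\dots,g_N\in\mathcal H$ such that, for all $z$ and all $a\in\mathbb R^N$,
$$g_i(z_i)\ge\sqrt{\frac D{2K}},\qquad\sum_ig_i(z)^2\le\frac{2D}K,\qquad\Big\|\sum_ia_ig_i\Big\|_{\mathcal H}\le\frac{\|a\|_2}{\sqrt\lambda}.$$

*Proof.* By compactness, some list $X=(x_1,\dots,x_K)$ has $F(X)=2\Gamma_K$. Put $\psi=\Lambda_X^{-1/2}\phi$ and $D=\sum_k\|\psi(x_k)\|^2$.

Let $\mu_j\le KR^2$ be the eigenvalues of $\mathcal K_X/\lambda$. Then $D=\sum_j\mu_j/(1+\mu_j)$. The inequalities
$$\frac\mu{1+\mu}\le\log(1+\mu)\le\frac\mu{1+\mu}\big(1+\log(1+\mu)\big)$$
give $D\le2\Gamma_K\le K/2$ and the first lower bound on $D$.

Choose $k$ with $l:=\sigma_X^2(x_k)\le D/K\le1/2$. Replacing $x_k$ by any $z$ cannot increase $F$. Hence
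$$\|\psi(z)\|^2=\sigma_X^2(z)\le\sigma^2_{X-x_k}(z)\le\sigma^2_{X-x_k}(x_k)=\frac l{1-l}\le\frac{2D}K.\tag{2}$$
Any list $X'$ of $tK$ points therefore has $F(X')\le F(X+X')\le2\Gamma_K+2tD$. This is the second lower bound on $D$.

Since $\sum_k\psi(x_k)\psi(x_k)^\top\preceq\mathrm{Id}$, the squared distances from the vectors $\psi(x_k)$ to any subspace of dimension $i-1$ sum to at least $D-(i-1)$. For $i\le N$ this is at least $D/2$. So we can successively pick $z_i\in X$ such that $\psi(z_i)$ has squared distance at least $D/(2K)$ from the span of its predecessors.

Let $e_1,\dots,e_N$ be the orthonormal Gram–Schmidt vectors and put $g_i=\Lambda_X^{-1/2}e_i$. Then $g_i(z)=\langle e_i,\psi(z)\rangle$. The three claims follow from the choice of $z_i$, from (2), and from $\Lambda_X\succeq\lambda\,\mathrm{Id}$. ∎

### A.2 Proof of Theorem 3.2

**Transitions.** Put
$$\beta=\tfrac1{32}\min\Big\{\sqrt m,\ \sqrt{K/(DL_K)}\Big\},\qquad f_i=\beta g_i,\qquad\eta=\beta\sqrt{2D/K}.$$
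Since $m\le\ell$, Lemma A.2 gives
$$f_i(z_i)\ge\eta/2,\qquad\sum_if_i(z)^2\le\eta^2\le\frac1{512L_K},\qquad\Big\|\sum_ia_if_i\Big\|_{\mathcal H}\le\frac R{32}\|a\|_2.\tag{3}$$

For $y\in\{\pm1\}^N$, let $f_y=\sum_iy_if_i$. Define $\mathcal G=\{y:\|f_y\|_\infty\le1/2\}$ and $\tilde f_y=\mathbf 1\{y\in\mathcal G\}f_y$. By (3), moving to the nearest point of the net changes $f_y$ by at most $1/32$. Hoeffding's inequality at level $1/4$ on the net gives, for uniform $y$,
$$\delta:=\Pr(y\notin\mathcal G)\le2\mathcal Ne^{-16L_K}\le2^{-15}/K.$$

Identify $[m]\times\{\pm1\}^N$ with a subset of $\mathcal S$. For $\theta\in\{\pm1\}^{N\times m}$ with columns $\theta_j$, define on all of $\mathcal Z$
$$\mathbb P_\theta\big((j,x)\,|\,z\big)=\frac{1+\tilde f_{\theta_j\circ x}(z)}{m2^N},$$
where $\circ$ is the coordinatewise product. This is a probability distribution because $|\tilde f_y|\le1/2$ and $\tilde f_{-y}=-\tilde f_y$.

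First let $H=2$ and write $z_i=(s^{(i)},a^{(i)})$. From every pair, step 1 moves to $s^{(i)}$ with $i$ uniform in $[N]$. Step 2 uses $\mathbb P_\theta$, with $\theta$ drawn uniformly.

**Assumption 3.1.** The function $\mathbb P_1V$ is constant and has norm at most $R/2$. For step 2, taking expectations over uniform $(j,x)$,
$$\mathbb P_\theta V=\mathbb E[V]\cdot1+\sum_ia_if_i,\qquad a_i=\mathbb E\big[V(j,x)\,\mathbf 1\{\theta_j\circ x\in\mathcal G\}\,\theta_{ij}x_i\big].$$
The $N$ functions $(j,x)\mapsto\theta_{ij}x_i$ are orthonormal, so $\|a\|_2\le1$ by Bessel's inequality. By (3), $\|\mathbb P_\theta V\|_{\mathcal H}\le R$.

**Information.** Flipping $\theta_{ij}$ changes only the probabilities with first coordinate $j$. Let $y^i$ be $y$ with coordinate $i$ flipped. The difference $|\tilde f_y-\tilde f_{y^i}|$ equals $2|f_i|$ if both vectors lie in $\mathcal G$, and is at most $1/2$ otherwise. Since $\mathrm{KL}\le\chi^2$, the divergence at $z$ caused by the flip is at most
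$$\frac2m\,\mathbb E_y\big(\tilde f_y(z)-\tilde f_{y^i}(z)\big)^2\le\frac{8f_i(z)^2+\delta}m.$$
The sum over $(i,j)$ is at most $8\eta^2+N\delta$. As $D\le2N$, this is at most $Nm/(32K)+N\delta\le Nm/(8K)$. Thus Lemma A.1 applies.

**Signal.** Under $\mathbb P_\theta(\cdot|z_i)$, the index $j$ is uniform and $\mathbb E[x_i|j]=\theta_{ij}\Delta_i$. By Cauchy–Schwarz and (3),
$$\Delta_i=\mathbb E_y[y_i\tilde f_y(z_i)]\ge f_i(z_i)-\sqrt\delta\,\eta\ge\eta/4.$$

**Rewards.** Set $r_1=0$. Suppose first that $\phi$ depends only on the state, so the states $s^{(i)}$ are distinct. Fix a surjection $\kappa:\mathcal A\to\{\pm1\}^m$ and put
$$r_2\big(s^{(i)},a,(j,x)\big)=\tfrac12\big(1+\kappa_j(a)x_i\big),$$
with zero reward elsewhere. The mean reward is $\frac12+\frac{\Delta_i}{2m}\sum_j\kappa_j(a)\theta_{ij}$. Hence action $a$ loses $\Delta_i$ times the fraction of $j$ with $\kappa_j(a)\ne\theta_{ij}$. The returned policy's action at $s^{(i)}$ defines estimators of these signs, so Lemma A.1 gives an expected gap of at least $3\eta/32$.

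For a general kernel, $m=1$ and several $z_i$ may share a state. For each state $s$ that occurs, draw $i(s)$ uniformly from $\{i:s^{(i)}=s\}$, independently of $\theta$. At $s$, action $a^{(i(s))}$ receives $(1+x_{i(s)})/2$ and every other action receives $1/2$.

Each index $i$ is selected and its state visited with probability $1/N$. Conditioning on this event does not change the law of the exploration data, because the reward is hidden. Whether the policy plays $a^{(i)}$ is an estimator of $\theta_i$, and an error costs $\Delta_i/2$. The expected gap is therefore at least $3\eta/64$.

**Longer horizons.** Repeat the two-step block $\lfloor H/2\rfloor$ times with independent signs, adding a final step with constant transitions and no reward if $H$ is odd. Each block draws its state independently of the past, so the losses add. The other blocks reveal nothing about its signs. Thus $\mathfrak E_K\ge cH\eta$, and the first bound on $D$ gives the theorem.

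If $\Gamma_K\asymp K^\gamma$, there is a fixed $t$ with $\Gamma_{tK}\ge2\Gamma_K$. The second bound then gives $D\ge\Gamma_K/t$. ∎

## B Proofs for the Lower Bound with Neural Function Approximation

### B.1 Lemmas

We use the following weakened form of a theorem of Talagrand (1998); see also Guédon et al. (2008).

**Lemma B.1.** Any $M\ge2$ distinct characters of a compact abelian group contain a subset of size at least $cM$ on whose span $\|f\|_{L^2}\le C\log M\,\|f\|_{L^1}$. Both norms use Haar probability measure.

**Lemma B.2.** For $d\ge3$ and $q\ge2$, there is a finite set of at least $\max\{4,cq^{d-1}\}$ points of $\mathbb S^{d-1}$ with the following property. Every real function $v$ on the set is the restriction of some $f_\alpha$ with coefficient bound at most $B\|v\|_2$, where $B=Cd^{7/2}q\log q$.

*Proof.* Apply Lemma B.1 to the characters $y\mapsto e^{2\pi\mathrm ik^\top y}$ of $(\mathbb R/\mathbb Z)^{d-1}$ with $k\in\{0,\dots,q-1\}^{d-1}$. Let $U$ be the resulting set of frequencies. We may assume $|U|\ge4$, since any four characters satisfy $\|f\|_{L^2}\le2\|f\|_{L^1}$ on their span. Put
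$$\delta=\frac1{2d^{3/2}q},\qquad z_k=\frac{(\delta k,1)}{\sqrt{1+\delta^2\|k\|^2}}\quad(k\in U).$$

The vectors $(f_\alpha(z_k))_{k\in U}$ with coefficient bound at most $1$ form a compact convex set with support function
$$S(b)=\mathbb E_\omega\Big\|\sum_kb_k\mathbf 1\{\omega^\top z_k>0\}z_k\Big\|_2.$$
By duality it suffices to show that $S(b)\ge\|b\|_2/B$.

Let $b_k'$ be $b_k$ times the last coordinate of $z_k$, so $\|b'\|_2\ge\|b\|_2/\sqrt2$. Write $\omega=(w,\omega_d)$ and
$$g_w(t)=\sum_kb_k'\mathbf 1\{\delta w^\top k+t>0\}.$$
Keeping only the last coordinate gives $S(b)\ge\mathbb E|g_w(\omega_d)|$.

On the event $\mathcal E=\{\|w\|_\infty\le2\sqrt d\}$ we have $|\delta w^\top k|\le1$ for all $k$. Let $\chi$ be the piecewise linear cutoff equal to $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $\kappa=8\pi d/\delta$. On $\mathcal E$, integrating each threshold gives
$$\Big|\sum_kb_k'e^{2\pi\mathrm ik^\top(4dw)}\Big|=\Big|\int\big(\chi(t)e^{-\mathrm i\kappa t}\big)'g_w(t)\,dt\Big|\le C\kappa\,\mathbb E_{\omega_d}|g_w(\omega_d)|.\tag{4}$$
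The inequality holds because the normal density is bounded below on $[-2,2]$.

Consider the sub-probability density of $4dw_j\bmod1$ on the event $|w_j|\le2\sqrt d$. It is a Riemann sum, with mesh $1/(4d)$, of the normal density restricted to $[-2\sqrt d,2\sqrt d]$. That function has integral at least $1-1/(4d)$ and total variation less than $1$. The sum is therefore at least $1-1/(2d)$.

It follows that, on $\mathcal E$, the vector $4dw\bmod1$ has density at least $1/2$ on the torus. Averaging (4) and applying Lemma B.1 gives
$$S(b)\ge\frac{c\,\|b\|_2}{\kappa\,d\log q}.$$
Since $\kappa=16\pi d^{5/2}q$, the lemma follows. ∎

### B.2 Proof of Theorem 3.5(a)

Let $N\ge2$ be the largest power of two for which Lemma B.2 supplies $2N$ points. Take $\mathcal S=[N]$ and $\mathcal A=\{\pm1\}$, and embed the pairs as distinct points of that set. Let $\mathsf M$ be an $N\times N$ Hadamard matrix whose first row is all ones.

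Step 1 moves uniformly to $\{2,\dots,N\}$ and has no reward. With $\theta_1=0$ and independent uniform signs $\theta_2,\dots,\theta_N$, put
$$\mathbb P_2(j|i,a)=\frac{1+\Delta\theta_i\mathsf M_{ij}}N,\qquad r_2(i,a,j)=\frac{1+a\mathsf M_{ij}}2,$$
$$\Delta=\min\Big\{\frac12,\ \frac\rho{3B},\ \sqrt{\frac{N-1}{48K}}\Big\}.$$

For $V:\mathcal S\to[0,1]$, let $\hat V_i=\frac1N\sum_j\mathsf M_{ij}V(j)$. Then $\sum_i\hat V_i^2\le1$ and
$$\mathbb P_2V(i,a)=\hat V_1+\Delta\theta_i\hat V_i.$$
Taking $\alpha(\omega)$ proportional to $\omega/\|\omega\|$ represents the constant $1$ with coefficient bound $\sqrt{2\pi}\,\mathbb E\|\omega\|\le\sqrt{2\pi d}\le\rho/2$. By Lemma B.2, the second term needs coefficient bound at most $\sqrt2\Delta B\le\rho/2$. Thus Assumption 3.4 holds at both steps.

At state $i\ge2$ the mean reward is $(1+a\Delta\theta_i)/2$, so the wrong action loses $\Delta$. Only $\theta_i$ affects the next state, and flipping it causes divergence at most $4\Delta^2/(1-\Delta^2)\le6\Delta^2$. Lemma A.1 gives an expected gap of at least $3\Delta/8$.

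Finally, $N-1\ge cq^{d-1}$, and repeating the block as in Section A.2 gives the factor $H$. ∎

## C Proofs for the Upper Bounds

We treat MDPs and games together, writing $a$ for a joint action. Thus there are $2^\ell$ actions.

### C.1 Lemmas

Assume that $T\ge8\ell$. Assume also that, for some $\zeta\in[0,1]$, every list $I$ and every $V:\mathcal S\to[0,1]$ satisfy
$$\Big|\mathbb P_hV(z)-\sum_iw_i^I(z)\,\mathbb P_hV(z_i)\Big|\le\sqrt\ell\,\sigma_I(z)+\zeta\quad\text{for all }h,z.\tag{5}$$
Put $\iota=\ell/T+\zeta$ and $\Gamma=\Gamma(Tn,\lambda)$. For a function $W$ of $\tau_{h+1}$, write
$$\mathbb P_hW(\tau_h,a)=\int W(\tau_h,a,s')\,\mathbb P_h(ds'|s_h,a).$$

Each stored next state comes from its own episode and influences nothing before it is read. We may therefore regard it as drawn from $\mathbb P_h(\cdot|z_i)$ at the moment it is first read.

**Lemma C.1.** If a positive random function $M$ satisfies $\mathbf EM(\tau)\le1$ for each fixed trajectory $\tau$, then $\mathbf E\sup_\pi\mathbb E_\pi\log M\le H\ell$.

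*Proof.* The trajectory law of any policy has density at most $2^{H\ell}$ with respect to that of the uniform policy. Hence $\mathbb E_\pi\log M\le\log\mathbb E_\pi M\le H\ell+\log\mathbb E_{\rm unif}M$. Take expectations and apply Jensen's inequality. ∎

**Lemma C.2.** Fix $t,h,\tau_h,a$, and let $\mathbf E'$ condition on everything before the marking of $I_h$ in round $t$. Put $z=(s_h,a)$, $y=\mathbb P_hW_{h+1}^t(\tau_h,a)$ and $v=T\sigma^2_{I_h}(z)$. Write $Y=Y_h^t(\tau_h,a)$ and define $\Delta_h^t=(1-Y)^2-(1-y)^2$. Then
$$\mathbf E'(1\pm Y)^2\le(1\pm y)^2+6v+16\iota,\qquad\mathbf E'(\Delta_h^t)^2\le32v+128\iota.$$

*Proof.* The variable $X=X_h^t(\tau_h,a)$ is a sum of conditionally independent terms. Its variance is at most $T\sum_iw_i^{I_h}(z)^2\le v$. Applying (5) to the positive and negative parts of $W_{h+1}^t(\tau_h,a,\cdot)$ gives
$$|\mathbf E'X-y|\le2\sqrt{\ell v/T}+2\zeta\le v+2\iota.$$
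Since $T\ge8\ell$, it also gives
$$\mathbf E'(X-y)^2\le v+8\ell v/T+8\zeta^2\le2v+8\iota.$$
For the first claim, use $|1\pm Y|\le|1\pm X|$ and expand around $y\in[-1,1]$. For the second, use $|\Delta_h^t|\le4|Y-y|\le4|X-y|$. ∎

**Lemma C.3.** For each $h$, we have $\sum_t\mathbf E\,\mathbb E_{\pi^t}u_h^t(z_h)\le250\,T\Gamma/n$.

*Proof.* Let $F_t^+$ and $F_t^-$ be $F(I_h)$ after the insertions and after the deletions of round $t$, with $F_0^-=0$. All these values lie in $[0,2\Gamma]$.

Write $F_t^+$ as a sum of successive increments. Deleting earlier points only increases the increment of a retained point, so $\mathbf EF_t^-\ge(1-1/T)\mathbf EF_t^+$. Telescoping gives
$$\sum_t\mathbf E(F_t^+-F_{t-1}^-)\le4\Gamma.$$

Given the past, the $n$ inserted points are independent draws from the step-$h$ law of $\pi^t$. Since $\sigma$ decreases with each insertion,
$$\mathbf E(F_t^+-F_{t-1}^-)\ge n\,\mathbf E\,\mathbb E_{\pi^t}\log\big(1+\sigma^2_{I_h}(z_h)\big),$$
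where $I_h$ is the list in Step 2. The same argument applies to $J_h$, with total at most $2\Gamma$. Finally, use $\min\{1,x\}\le\log(1+x)/\log2$ and $28\cdot6/\log2\le250$. ∎

**Lemma C.4 (Coverage).** Let $\sigma_h=\sigma_{J_h}(z_h)$ for the final archives, and put
$$U=\sup_\pi\mathbb E_\pi\min\Big\{1,\ T\sum_h\sigma_h^2\Big\}.$$
Then $\mathbf EU\le CH(\Gamma/n+\iota)$.

*Proof.* In the notation of Lemma C.2, either $u_h^t=1$ or $v\le u_h^t/28$. We use this in the first and third steps below.

*The played policy.* By convexity, $(1+G_h^t)^2\le4u_h^t+(1-u_h^t)(1+Y_h^t)^2$. Lemma C.2 and Jensen's inequality give
$$\mathbf E'(1+G_h^t)^2\le\mathbb P_h(1+W_{h+1}^t)^2+5u_h^t+16\iota.$$
Both $\pi^t$ and $u^t$ are fixed before Step 3. Average over $\pi^t$, apply Jensen's inequality again, and iterate over $h$. Lemma C.3 then yields
$$\sum_t\mathbf E\big[(1+W_1^t)^2-1\big]\le CHT(\Gamma/n+\iota).\tag{6}$$

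*An arbitrary policy.* For $p\in[0,1]$, the function $x\mapsto e^{-p(1-x)^2/8}$ is concave on $[-1,1]$. So the normalizing constant in Step 4 is at most $\exp\{-p_h^t(1-W_h^t)^2/8\}$. Multiplying over $t$ gives, for every $\tau_h$ and $a$,
$$S_h(\tau_h):=\sum_tp_h^t(1-W_h^t)^2\le\sum_tp_h^t\big(1-G_h^t(\tau_h,a)\big)^2+8\ell.$$
Since $1-G_h^t=(1-u_h^t)(1-Y_h^t)$, we have $p_h^t(1-G_h^t)^2\le p_{h+1}^t(1-Y_h^t)^2$. The factor $p_{h+1}^t$ does not depend on $s_{h+1}$. Hence, by Jensen's inequality,
$$S_h(\tau_h)\le\mathbb P_hS_{h+1}(\tau_h,a)+\sum_tp_{h+1}^t\Delta_h^t+8\ell.$$
Iterating along any policy $\pi$ gives
$$S_1\le\mathbb E_\pi\Big[\sum_tp_{H+1}^t+\sum_{t,h}p_{h+1}^t\Delta_h^t\Big]+8H\ell.\tag{7}$$

*The noise.* Fix a trajectory $\tau$. Since $\Delta_h^t\le4$ and $e^x\le1+x+x^2$ for $x\le1$, Lemma C.2 gives
$$\log\mathbf E'\exp\big(p_{h+1}^t\Delta_h^t/4\big)\le\tfrac14p_{h+1}^t(14v+48\iota)\le\tfrac18(p_h^t-p_{h+1}^t)+12\iota.$$
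Conditioning in the order in which the algorithm runs shows that $\mathbf EM(\tau)\le1$, where
$$\log M=\tfrac14\sum_{t,h}p_{h+1}^t\Delta_h^t-\tfrac18\sum_t(1-p_{H+1}^t)-12HT\iota.$$
As $\ell\le T\iota$, inequality (7) becomes
$$S_1\le T-\tfrac12\mathbb E_\pi\sum_t(1-p_{H+1}^t)+4\,\mathbb E_\pi\log M+56HT\iota.$$

*Conclusion.* Since $(1-x)^2+(1+x)^2\ge2$, we have $S_1\ge2T-\sum_t(1+W_1^t)^2$. Combining this with (6) and Lemma C.1 gives
$$\mathbf E\sup_\pi\mathbb E_\pi\sum_t(1-p_{H+1}^t)\le CHT(\Gamma/n+\iota).$$
The archives only grow, so for every $t$,
$$1-p_{H+1}^t\ge1-e^{-\sum_hu_h^t}\ge\tfrac12\min\Big\{1,\ T\sum_h\sigma_h^2\Big\}.$$
Dividing by $T$ proves the lemma. ∎

**Lemma C.5 (Planning).** For every fixed reward, $\mathbf E[\mathrm{Gap}]\le CH^2(\Gamma/n+\iota)$.

*Proof.* Let $e_h=\hat Q_h-\mathbb P_h\hat V_{h+1}$. Fix a trajectory $\tau$, put $V=\hat V_{h+1}(\tau_h,a_h,\cdot)$, and define
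$$g_h=\frac1{\sigma_h}\sum_{i\in J_h}w_i^{J_h}(z_h)\big[V(s_i')-\mathbb P_hV(z_i)\big],$$
with $g_h=0$ if $\sigma_h=0$. By (5),
$$|e_h|\le\sigma_h(\sqrt\ell+|g_h|)+\zeta\le T\sigma_h^2+\frac{g_h^2}{2T}+\iota.\tag{8}$$

Condition on everything read during exploration and on the next states in $J_{h+1},\dots,J_H$. This determines $V$ and $g_{h+1},\dots,g_H$, while the next states in $J_h$ remain independent. By (1) and Hoeffding's lemma, $g_h$ is sub-Gaussian with variance proxy $1/4$. So the conditional mean of $e^{g_h^2}$ is at most $\sqrt2$. Lemma C.1, applied to $2^{-H/2}\exp(\sum_hg_h^2)$, gives
$$\mathbf E\sup_\pi\mathbb E_\pi\sum_hg_h^2\le2H\ell.\tag{9}$$

Let $\chi_h=\mathbf 1\{T\sum_{j\le h}\sigma_j^2\le1\}$, with $\chi_0=1$. Let $\mathbb E$ refer to $\hat\pi$ playing against any opponent. The saddle-point property gives $\hat V_h\le\mathbb E[\hat Q_h|\tau_h]$. Since $\hat Q_h\in[0,1]$,
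$$\mathbb E[\chi_{h-1}\hat V_h]\le\mathbb E\big[\chi_h\hat V_{h+1}+\chi_h|e_h|+\chi_{h-1}-\chi_h\big].$$
Summing over $h$ gives
$$\hat V_1-\mathbb E\hat V_{H+1}\le\mathbb E\Big[\sum_h\chi_h|e_h|+1-\chi_H\Big].$$
Applied to $1-\hat V_h$, the same argument bounds $\mathbb E\hat V_{H+1}-\hat V_1$ when any policy plays against $\hat\pi'$. Therefore
$$\mathrm{Gap}\le2H\sup_\pi\mathbb E_\pi\Big[\sum_h\chi_h|e_h|+1-\chi_H\Big],$$
where the supremum is over joint policies.

Both $\sum_h\chi_hT\sigma_h^2$ and $1-\chi_H$ are at most $\min\{1,T\sum_h\sigma_h^2\}$. By (8) and (9), $\mathbf E[\mathrm{Gap}]\le2H(2\,\mathbf EU+2H\iota)$. Lemma C.4 completes the proof. ∎

### C.2 Proof of Theorem 3.3

With $\lambda=\ell/R^2$, inequality (1) gives (5) with $\zeta=0$. Put $\xi=\sqrt{2H\ell\,\Gamma_K/K}$. If $\xi>1/9$, the claim follows from $\mathrm{Gap}\le H$, so assume $\xi\le1/9$.

Since $\|1\|_{\mathcal H}\le R$, we have $\|\phi(z)\|\ge1/R$. Repeating one point $K$ times gives
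$$\Gamma_K\ge\tfrac12\log(1+K/\ell)\ge\tfrac14\min\{1,K/\ell\}.$$
Thus $\xi\le1/9$ forces $K\ge\ell$ and $\Gamma_K\ge1/4$.

Take $T=\lfloor\ell/\xi\rfloor\ge8\ell$ and $n=\lfloor\Gamma_K/\xi\rfloor\ge1$. Then $2HTn\le K$, and Lemma C.5 gives $\mathbf E[\mathrm{Gap}]\le CH^2\xi$. ∎

### C.3 Proof of Theorem 3.5(b)

A random hyperplane through the origin separates $z,z'\in\mathbb S^{d-1}$ with probability at most $\|z-z'\|/2$. Hence every $\mathbb P_hV$ in Assumption 3.4 is $2\rho$-Lipschitz. Taking $V=1$ also shows that $\rho\ge1$.

Put $\zeta=c\varepsilon/H^2$. Partition the sphere into $M\le(C\rho/\zeta)^{d-1}$ cells of diameter at most $\zeta/(2\rho)$, and use the cell kernel with $\lambda=1$.

If the cell of $z$ holds $k$ points of $I$, each has weight $1/(k+1)=\sigma_I^2(z)$, and all other weights vanish. The left side of (5) is then at most $1/(k+1)+\zeta$, so (5) holds. Moreover, $\Gamma(Tn,1)\le M\log(1+Tn)$.

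Apply Lemma C.5 with $T=\lceil\ell/\zeta\rceil$ and the smallest $n\ge1$ satisfying $M\log(1+Tn)\le\zeta n$. The expected gap is at most $\varepsilon$, and the number of episodes is $2HTn=\widetilde O(H\ell M/\zeta^2)$. ∎

## D Proofs of the Remaining Results

### D.1 Proof of Theorem 4.1

Appendix C covers games. Theorem 3.5(a) is the case $|\mathcal B|=1$.

For Theorem 3.2, exchange the players and replace $r$ by $1-r$ if necessary, so that $|\mathcal A|\ge|\mathcal B|$. Use the transitions of Section A.2, with $z_i=(s^{(i)},a^{(i)},b^{(i)})$.

For a kernel on states, let the reward ignore $b$. For a general kernel, keep the reward of Section A.2 when $b=b^{(i(s))}$ and pay $1$ otherwise. In both cases the minimizer has a dominant policy that does not depend on $\theta$. The gap is at least the maximizer's suboptimality against that policy, which Section A.2 bounds from below. ∎

### D.2 Proof of Proposition 3.6

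Play the uniform policy. Assign $n=\lfloor K/H\rfloor$ separate episodes to each step, and put $\lambda=\sqrt n\ge1$.

For $f\in\mathcal H$, the ridge fit to the exact values of $f$ at $n+1$ points has total squared residual at most $\lambda\|f\|_{\mathcal H}^2$. Leaving one point out multiplies its residual by $1+\sigma^2\le2$. By exchangeability, a fresh point $z$ from the data distribution satisfies
$$\mathbf E\,\mathbb E_z\Big(f(z)-\sum_iw_i(z)f(z_i)\Big)^2\le4\lambda\|f\|_{\mathcal H}^2/n.\tag{10}$$
For targets in $[0,1]$, the noise in the prediction has variance at most $\sigma^2\le1/\lambda$.

In case (i), divide the rewards by $H$ and run ordinary clipped least-squares value iteration. The function $\hat V_{h+1}$ depends only on the state and is independent of the step-$h$ data. Apply (10) to $f=\mathbb P_h\hat V_{h+1}$.

In case (ii), run Algorithm 2. For every target function with values in $[0,1]$, the bias at $z$ is at most the average over $s'$ of
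$$\Big|\mathbb P_h(s'|z)-\sum_iw_i(z)\mathbb P_h(s'|z_i)\Big|.$$
Apply (10) to each $f=\mathbb P_h(s'|\cdot)$.

In both cases the Bellman errors satisfy $\mathbf E\,\mathbb E_{\rm unif}|e_h|\le(2R+1)n^{-1/4}$. The telescoping argument of Lemma C.5 with $\chi_h\equiv1$, followed by comparison with the uniform policy, gives
$$\mathbf E[\mathrm{Gap}]\le2H^2|\mathcal A|^H(2R+1)\,n^{-1/4}.\qquad\blacksquare$$
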